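# Predicting particle paths with the 2D Navier–Stokes equations: Gaussian free field asymptotics for the posterior measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positions of fluid particles are to be predicted from $N$ noisy velocity measurements of a periodic two-dimensional Navier–Stokes flow with unknown initial condition. Konen and Nickl proved that the velocity at positive times can be recovered at rate $1/\sqrt N$. It is shown here that particle positions cannot. A Bernstein–von Mises theorem is proved for the Lagrangian flow map, in which the leading term is a divergence-free Gaussian free field multiplied by the deformation gradient. Over Hölder balls, the minimax rate is $\sqrt{\log N/N}$ for one particle and $\log N/\sqrt N$ for all particles simultaneously. Both exact constants are computed and shown to be attained by the Bayesian algorithm. Pointwise credible sets have exact asymptotic coverage, whereas the coverage of $L^2$ credible balls converges to a number strictly between the nominal level and one.

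## 1. Introduction

### 1.1. Lagrangian prediction in a periodic Navier–Stokes model

A fluid is often monitored in order to find out where it carries things. A pollutant is released, measurements of the velocity begin, and one wishes to locate the pollutant at a later time. This article determines how accurately that can be done in the data assimilation model of Nickl and Titi (2024) and Konen and Nickl (2025).

Let $\Omega=\mathbb R^2/\mathbb Z^2$, and let $H$ be the space of divergence-free, mean-zero fields in $L^2(\Omega)^2$. Write $A=-\Delta$ for the Stokes operator and $B[u,v]$ for the projection of $(u\cdot\nabla)v$ onto $H$. Given a viscosity $\nu>0$ and a smooth force $f\in H$, the velocity $u=u_\theta$ solves
$$\frac{du}{dt}+\nu Au+B[u,u]=f,\qquad u(0)=\theta. \tag{1.1}$$
The data $Z^{(N)}=(Y_i,z_i)_{i=1}^N$, with law $P_\theta$, are
$$Y_i=u_\theta(z_i)+\varepsilon_i. \tag{1.2}$$
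The $z_i$ are uniform on $[0,T]\times\Omega$, the $\varepsilon_i$ are $\mathcal N(0,I_2)$, and all these variables are independent. We use the prior of Konen and Nickl,
$$\Pi=\mathcal N(0,\rho^2A^{-\alpha}),\qquad \rho=N^{-1/(2\alpha+2)},\qquad \alpha>12, \tag{1.3}$$
and denote the posterior by $\Pi(\cdot|Z^{(N)})$ and its mean by $\tilde\theta_N$.

Our target is the *flow map* $X_\theta$, together with its deformation gradient $F_\theta$:
$$\partial_tX_\theta(t,x)=u_\theta(t,X_\theta(t,x)),\qquad X_\theta(0,x)=x,\qquad F_\theta=\nabla_xX_\theta. \tag{1.4}$$
The equation is solved in $\mathbb R^2$, so the difference of two flow maps is a periodic vector field. Incompressibility gives $\det F_\theta=1$. Particle positions are here the quantity to be predicted, whereas in Lagrangian data assimilation (Cotter et al., 2009) they are the data.

Fix $0<t_{\min}<t_{\max}<\infty$ and put
$$\mathcal D=[t_{\min},t_{\max}]\times\Omega,\qquad \mathscr C=C(\mathcal D,\mathbb R^2),\qquad \|v\|_{\mathscr C}=\max_{\mathcal D}|v|.$$
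Here $|\cdot|$ is the Euclidean norm, and for matrices it is the Frobenius norm.

### 1.2. Main contributions

Building on Nickl (2024), Konen and Nickl (2025) showed that the posterior law of $\sqrt N(u_\theta-u_{\tilde\theta_N})$ has an efficient Gaussian limit in $\mathscr C$, and that credible bands for the velocity have exact asymptotic coverage. Grönwall's inequality transfers the rate $1/\sqrt N$ to particles released at a positive time. The flow map (1.4), however, integrates the velocity down to $t=0$, where their limit process is not a function. Their delta method therefore does not apply to it.

We find that this initial layer dominates the error at all later times. Let $(e_j)$ be a real orthonormal eigenbasis of $A$ in $H$. The nondecreasing eigenvalues $\lambda_j\asymp j$ list the numbers $4\pi^2|k|^2$, $k\in\mathbb Z^2\setminus\{0\}$. With $\xi_j$ independent standard normal variables, define white noise and the *divergence-free Gaussian free field* by
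$$\xi=\sum_j\xi_je_j,\qquad \Gamma=A^{-1/2}\xi.$$
The field $\Gamma$ lies in every Sobolev space of negative order, but not in $L^2$. Set
$$s=\alpha+\frac1\alpha,\qquad \kappa=\sqrt{\frac{2T}{\nu}},\qquad \Lambda=\Big(\frac{N\rho^2}{2\nu T}\Big)^{1/(\alpha+1)}\asymp N^{1/(s+2)}, \tag{1.5}$$
and introduce the spectral filter
$$M=m(A/\Lambda),\qquad m(y)=(1+y^{\alpha+1})^{-1}.$$

Let $\mu_N^{(1)}$ be the posterior law of $\sqrt N(X_\theta-X_{\tilde\theta_N})$. Let $\mu_N^{(2)}$ be the law of $\sqrt N(X_{\tilde\theta_N}-X_{\theta_0})$ under $P_{\theta_0}$. We write $F=F_{\theta_0}$, and $\mathscr W_1,\mathscr W_2$ for the Wasserstein distances on $\mathscr C$.

**Theorem 1.1.** *Let $\theta_0\in H$ be smooth. There is a centred random element $R$ of $\mathscr C$, jointly Gaussian with $\Gamma$ and depending on neither $N$ nor $\alpha$, such that the fields*
$$\mathbb X_N^{(p)}(t,x)=F(t,x)\big[\kappa M^{p/2}\Gamma(x)+R(t,x)\big],\qquad p=1,2,$$
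*satisfy, for some $c>0$,*
$$\mathscr W_1\big(\mu_N^{(1)},\mathrm{Law}(\mathbb X_N^{(1)})\big)=O_{P_{\theta_0}}(N^{-c}),\qquad \mathscr W_2\big(\mu_N^{(2)},\mathrm{Law}(\mathbb X_N^{(2)})\big)=O(N^{-c}).$$

The field $R$ is given in (2.4). Up to this continuous term, the prediction error is the one obtained by knowing the velocity exactly and misplacing each starting point $x$ by $\kappa M^{p/2}\Gamma(x)/\sqrt N$. This displacement does not depend on $t$, $\theta_0$ or $f$.

**Corollary 1.2.** *In the setting of Theorem 1.1, let $\zeta_N\sim\mu_N^{(p)}$. The following limits hold in law. For $p=1$ they hold conditionally on the data, in $P_{\theta_0}$-probability.*

*(i) For every $\eta>0$, $\zeta_N\to F(\kappa\Gamma+R)$ in $C([t_{\min},t_{\max}],H^{-\eta}(\Omega)^2)$.*

*(ii) For every $x$, with $g\sim\mathcal N(0,I_2)$,*
$$\frac{\zeta_N(\cdot,x)}{\sqrt{\log N}}\to\sqrt{\frac{T}{4\pi\nu(s+2)}}\;F(\cdot,x)g\quad\text{in }C([t_{\min},t_{\max}],\mathbb R^2).$$

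*(iii) The largest error satisfies*
$$\frac{\|\zeta_N\|_{\mathscr C}}{\log N}\to\frac1{s+2}\sqrt{\frac T{2\pi\nu}}\;\max_{\mathcal D}\|F\|_{\rm op}.$$

No estimator can avoid these logarithms or improve their constants. Let $\mathcal C^s=H\cap B^s_{\infty\infty}(\Omega)^2$, which is the usual Hölder space when $s$ is not an integer.

**Theorem 1.3.** *Let $\Theta$ be a closed ball in $\mathcal C^s$ with any centre and any positive radius, and let $(t,x)\in\mathcal D$. Then*
$$\lim_{N\to\infty}\frac N{\log N}\inf_{\hat X}\sup_{\theta\in\Theta}E_\theta|\hat X(t,x)-X_\theta(t,x)|^2=\frac{T}{4\pi\nu(s+2)}\sup_{\theta\in\Theta}|F_\theta(t,x)|^2,$$
$$\lim_{N\to\infty}\frac N{(\log N)^2}\inf_{\hat X}\sup_{\theta\in\Theta}E_\theta\|\hat X-X_\theta\|_{\mathscr C}^2=\frac{T}{2\pi\nu(s+2)^2}\sup_{\theta\in\Theta}\max_{\mathcal D}\|F_\theta\|_{\rm op}^2,$$
*where the infima are over all estimators based on $Z^{(N)}$. The estimator $X_{\tilde\theta_N}$ attains both limits.*

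Varying $\alpha$ covers every $s>145/12$, and shrinking $\Theta$ gives the local minimax constants. We have kept the hypothesis $\alpha>12$ of Konen and Nickl and make no claim that it is necessary.

The posterior and sampling laws in Theorem 1.1 differ only through their filters $M^{1/2}$ and $M$. Corollary 1.2 does not detect this difference, but credible sets can. For a seminorm $|\cdot|_*$ and $0<\beta<1$, let $r_N$ be the posterior $(1-\beta)$-quantile of $|X_\theta-X_{\tilde\theta_N}|_*$. The coverage of the resulting credible set is
$$c_N=P_{\theta_0}\big(|X_{\theta_0}-X_{\tilde\theta_N}|_*\le r_N\big).$$

**Theorem 1.4.** *Let $\theta_0\in H$ be smooth and $(t,x)\in\mathcal D$.*

*(i) If $|v|_*=|v(t,x)|$, then $c_N\to1-\beta$.*

*(ii) If $|v|_*=\|v\|_{\mathscr C}$, then $\liminf c_N\ge1-\beta$.*

*(iii) If $|v|_*=\|v(t,\cdot)\|_{L^2}$, then*
$$c_N\to\Psi\big(\Psi^{-1}(1-\beta)+\delta_*\big)\in(1-\beta,1),\qquad \delta_*=\frac{T}{4\pi\nu(\alpha+1)}\int_\Omega|F(t,y)|^2dy.$$
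*Here $\Psi$ is the distribution function of the mean-square limit of $|\mathbb X_N^{(p)}|_*^2-E|\mathbb X_N^{(p)}|_*^2$, which is the same for $p=1,2$.*

We do not determine whether the coverage in (ii) converges. Part (iii) lies between the exact coverage in weak norms of Castillo and Nickl (2013) and the examples of Cox (1993) and Freedman (1999). In those examples, the mismatch between posterior and sampling spread dominates the fluctuations. Here the two have the same order.

The closest phenomena known to us occur in optimal transport. Goldman and Huesmann (2022) obtain a curl-free Gaussian free field for the displacement in random matching. Manole et al. (2023) prove a pointwise limit theorem with logarithmic variance for a smoothed transport map between uniform laws on the two-torus. A scalar Bernstein–von Mises theorem at rate $\sqrt{\log N/N}$ holds in Wicksell's problem (Gili, Jongbloed and van der Vaart, 2025). Exact supremum-norm minimax constants go back to Korostelev (1993) and Donoho (1994), where they come from maxima of nearly independent variables. The second constant in Theorem 1.3 comes instead from the maximum of a log-correlated field.

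The main analytical step is Proposition 3.3: after division by $F$, the derivative of $\theta\mapsto X_\theta$ equals $(\nu A)^{-1}$ plus a smoother operator. Konen and Nickl's comparison with the heat equation shows that the inverse Fisher information is $2\nu TA$ to leading order. Together these give the covariance $(2T/\nu)A^{-1}$ of $\kappa\Gamma$.

### 1.3. Notation and preliminaries

For $a\in\mathbb R$, let $H^a$ be the divergence-free, mean-zero Sobolev space with norm $\|h\|_a=\|A^{a/2}h\|_{L^2}$. The ordinary Sobolev spaces are written $H^a(\Omega)$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ pairing. The Hilbert space $\mathbb H=H^1([0,T],H^2(\Omega))$ is a Banach algebra and embeds in $C([0,T]\times\Omega)$. We use its norm also for vector fields. The $L^2$-norm of the design is $\|v\|_{\rm d}^2=T^{-1}\int_0^T\|v(t)\|_{L^2}^2dt$.

Unless stated otherwise, $\theta_0$ ranges over a bounded subset of $H^\alpha$, all constants are uniform over this set, and $N$ is large. Since $s>\alpha$, this covers the balls of Theorem 1.3. Note that $\Lambda\lesssim N^{1/14}$ and $\rho^{-2}\le N^{1/13}$. An event has *overwhelming probability* if its complement has $P_{\theta_0}$-probability $O(N^{-k})$ for every $k$.

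Write $u=u_{\theta_0}$, $X=X_{\theta_0}$ and $\mathcal BU=B[u,U]+B[U,u]$. The linearised velocity $U=\mathbb Ih$ solves
$$U'+\nu AU+\mathcal BU=0,\qquad U(0)=h,$$
and the linearised flow map is
$$\dot X[h](t,x)=F(t,x)\int_0^tF(\tau,x)^{-1}\,\mathbb Ih(\tau,X(\tau,x))\,d\tau. \tag{1.6}$$
We also put $w_h=u_{\theta_0+h}-u$ and $r_h=w_h-\mathbb Ih$. For the theorems of Anderson, Cameron–Martin, Dudley and Fernique, see Chapter 2 of Giné and Nickl (2016).

## 2. Bernstein–von Mises theorem for the flow map

This section proves the results of Section 1.2. It uses the deterministic estimates of Section 3 and the Gaussian estimates of Section 4, neither of which depends on it.

### 2.1. The information operator

Define $\mathcal I$, $J$ and $K$ by
$$\langle\mathcal Ih,g\rangle=\frac1T\int_0^T\langle\mathbb Ih,\mathbb Ig\rangle\,dt,\qquad J=2\nu T\,A^{1/2}\mathcal IA^{1/2}=I+K. \tag{2.1}$$
The next lemma is essentially contained in Section 2.2 of Konen and Nickl (2025). We give a direct proof which shows the uniformity in $\theta_0$.

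**Lemma 2.1.** *The operator $J$ is self-adjoint on $H$, with $cI\le J\le CI$ for constants $c,C>0$. Moreover $\|K\|_{H^a\to H^{a+1}}\lesssim1$ for $a=0$ and $a=-2$.*

*Proof.* The first assertion follows from (3.3). For smooth $h,g$, put $U=\mathbb Ih$ and $V=\mathbb Ig$. Integrating the time derivative of $\langle U,A^{-1}V\rangle$ gives
$$2\nu T\langle\mathcal Ih,g\rangle-\langle h,A^{-1}g\rangle=-\langle U(T),A^{-1}V(T)\rangle-\int_0^T\big(\langle\mathcal BU,A^{-1}V\rangle+\langle A^{-1}U,\mathcal BV\rangle\big)dt.$$
By Proposition 3.1(ii), the integrand is $O(\|U\|_a\|V\|_{-a-1})$. By (3.2) and (3.4), the right side is then $O(\|h\|_{a-1}\|g\|_{-a-2})$. Replacing $h,g$ by $A^{1/2}h,A^{1/2}g$ yields $|\langle Kh,g\rangle|\lesssim\|h\|_a\|g\|_{-a-1}$. ∎

The operator
$$J_N=I+M^{1/2}KM^{1/2}=I-M+M^{1/2}JM^{1/2}$$
also has its spectrum in a fixed compact subset of $(0,\infty)$. By the definition of $\Lambda$,
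$$\Sigma:=(N\mathcal I+\rho^{-2}A^\alpha)^{-1}=\frac{2\nu T}NA^{1/2}QA^{1/2},\qquad Q=M^{1/2}J_N^{-1}M^{1/2}. \tag{2.2}$$
We shall use
$$Q=M-MKQ=M-QKM,\qquad N\Sigma\mathcal I\Sigma\le\Sigma\le\rho^2A^{-\alpha}. \tag{2.3}$$
The first identity shows that $Q$ is uniformly bounded on $H^1$. By duality it is uniformly bounded on $H^{-1}$.

### 2.2. The limit process

Proposition 3.3 states that $\dot X[h]=F\big((\nu A)^{-1}h+\mathcal Rh\big)$, where $\mathcal R:H^{-3/2}\to C^{1/4}(\mathcal D)$ is bounded. Noting that $\sqrt{2\nu T}=\nu\kappa$, define
$$S=\kappa A^{-1/2}(J^{-1/2}-I)+\nu\kappa\,\mathcal RA^{1/2}J^{-1/2},\qquad R=S\xi. \tag{2.4}$$
Define also the $H$-valued Gaussian variables
$$G_p=\nu\kappa A^{1/2}C_p\xi,\qquad C_1=M^{1/2}J_N^{-1/2},\qquad C_2=QJ^{1/2}. \tag{2.5}$$
Their covariances are $N\Sigma$ for $p=1$ and $N^2\Sigma\mathcal I\Sigma$ for $p=2$.

**Proposition 2.2.** *We have $\|S\|_{H\to C^{1/4}(\mathcal D)}\lesssim1$, $E\|R\|_{\mathscr C}^2\lesssim1$, and*
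$$E\|\dot X[G_p]-\mathbb X_N^{(p)}\|_{\mathscr C}^2\lesssim\Lambda^{-1/2},\qquad p=1,2.$$

*Proof.* Call an operator *smoothing* if its norm from $H$ to $H^1$ is $O(1)$. Write $C\approx C'$ if $\|C-C'\|_{H\to H}\lesssim\Lambda^{-1/2}$.

For real $\gamma$ we have $J^\gamma-I=K\varphi(J)$ with $\varphi$ continuous. Hence $J^\gamma-I$ is smoothing, and likewise $J_N^\gamma-I$. This gives the bound on $S$, and Lemma 4.1 gives the bound on $R$.

We have $0\le1-m(y)^{p/2}\le\min(1,y^{1/2})$. Therefore $M^{p/2}C\approx C$ for smoothing $C$, and $M^{1/2}CM^{1/2}\approx C$ if $C$ is also self-adjoint. In particular $J_N\approx J$. The resolvent identity and the formula $J^{-1/2}=\pi^{-1}\int_0^\infty(J+y)^{-1}y^{-1/2}dy$ then give $J_N^{-1}\approx J^{-1}$ and $J_N^{-1/2}\approx J^{-1/2}$. Consequently,
$$C_1-M^{1/2}=M^{1/2}(J_N^{-1/2}-I)\approx J^{-1/2}-I,$$
$$C_2-M=M^{1/2}(J_N^{-1}-I)M^{1/2}J^{1/2}+M(J^{1/2}-I)\approx J^{-1/2}-I.$$
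Thus $D_p=C_p-M^{p/2}-(J^{-1/2}-I)$ is smoothing and $D_p\approx0$. By interpolation, $\|D_p\|_{H\to H^{1/2}}\lesssim\Lambda^{-1/4}$. Also $\|M^{p/2}-I\|_{H\to H^{-1/2}}\le\Lambda^{-1/4}$. Finally,
$$F^{-1}\big(\dot X[G_p]-\mathbb X_N^{(p)}\big)=\big[\kappa A^{-1/2}D_p+\nu\kappa\,\mathcal RA^{1/2}(D_p+M^{p/2}-I)\big]\xi.$$
Since $H^{3/2}\subset C^{1/4}$, the operator in brackets has norm $O(\Lambda^{-1/4})$ from $H$ to $C^{1/4}(\mathcal D)$. Lemma 4.1 completes the proof. ∎

The bias caused by the prior is $b=-\rho^{-2}\Sigma A^\alpha\theta_0$. By (2.3), $\|b\|_\alpha\le\|\theta_0\|_\alpha$.

**Lemma 2.3.** *Uniformly on bounded subsets of $\mathcal C^s$, we have $\|\dot X[b]\|_{\mathscr C}\lesssim N^{-1/2}$. For fixed smooth $\theta_0$, we have $\|\dot X[b]\|_{\mathscr C}\lesssim N^{-12/13}$.*

*Proof.* Put $g=(I-M)\theta_0$. By (2.2) and (2.3),
$$b=-A^{1/2}Q(M^{-1}-I)A^{-1/2}\theta_0=-g+g',\qquad g'=A^{1/2}QKA^{-1/2}g.$$
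The mapping properties of $K$ and $Q$ give $\|g'\|_0\lesssim\|g\|_{-1}$ and $\|g'\|_{-2}\lesssim\|g\|_{-3}$. Applying Proposition 3.3 to $g$ and (3.8) to $g'$, we obtain
$$\|\dot X[b]\|_{\mathscr C}\lesssim\|A^{-1}g\|_\infty+\|g\|_{-1}^{1/2}\|g\|_{-3}^{1/2}.$$
If $\theta_0\in\mathcal C^s$, its $j$th Littlewood–Paley block has supremum norm $O(2^{-js})$. The bound for smooth multipliers on dyadic annuli (Bahouri, Chemin and Danchin, 2011, Lemma 2.2) gives, for $a=1,2,3$,
$$\|g\|_{-a}\le\|A^{-a/2}g\|_\infty\lesssim\sum_{j\ge0}2^{-(s+a)j}\min\{1,(4^j/\Lambda)^{\alpha+1}\}\lesssim\Lambda^{-(s+a)/2},$$
because $s+3<2\alpha+2$. The first claim follows from (1.5). For smooth $\theta_0$, use $\|g\|_0\le\Lambda^{-\alpha-1}\|\theta_0\|_{2\alpha+2}\lesssim N^{-12/13}$. ∎

### 2.3. Gaussian approximation of the posterior

We need an auxiliary Laplace approximation which retains the prior; see Spokoiny (2023) for results of this general type. The control of the $H^{11}$-norm through the rescaled prior follows Monard, Nickl and Paternain (2021).

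Define random functionals on $\mathbb H\times\mathbb H$, $\mathbb H$ and $H^2$, respectively, by
$$\mathbb G_1(v)=\sum_i\varepsilon_i\cdot v(z_i),\qquad \mathbb G_2(v)=\sum_i\big(v(z_i)-Ev(z_i)\big),\qquad \langle W,h\rangle=\mathbb G_1(\mathbb Ih).$$
For centred i.i.d. variables $y_i$ in a Hilbert space and $k\ge2$, Rosenthal's inequality (Pinelis, 1994) states that
$$E\Big\|\sum_{i\le N}y_i\Big\|^k\le C_k\big[(NE\|y_1\|^2)^{k/2}+NE\|y_1\|^k\big].$$
Since $\|v\|_\infty\lesssim\|v\|_{\mathbb H}$ and $\|\mathbb Ih\|_\infty\lesssim\|h\|_2$, the norms of all three functionals are $O(\sqrt N)$ in every $L^k$.

The inequality also applies to $\Sigma W$ in $H^{11}$. Indeed, (2.3) gives $E\|\Sigma W\|_{11}^2\le\rho^2\operatorname{tr}A^{11-\alpha}\lesssim\rho^2$, while (2.2) gives
$$\|\Sigma\|_{H^{-2}\to H^{11}}\lesssim N^{-1}\|A^6M^{1/2}\|\,\|M^{1/2}A^{3/2}\|\lesssim N^{-1}\Lambda^{15/2}\lesssim N^{-13/28}.$$
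Hence $E\|\Sigma W\|_{11}^k\lesssim\rho^k+N^{1-13k/28}$. It follows that, with overwhelming probability,
$$\|\mathbb G_1\|+\|\mathbb G_2\|+\|W\|_{-2}\le N^{0.51},\qquad\|\Sigma W\|_{11}\le1. \tag{2.6}$$
By (3.5), the empirical information $\langle\hat{\mathcal I}h,g\rangle=N^{-1}\sum_i\mathbb Ih(z_i)\cdot\mathbb Ig(z_i)$ satisfies
$$|\langle(\hat{\mathcal I}-\mathcal I)h,g\rangle|\lesssim N^{-1}\|\mathbb G_2\|\,\|h\|_3\|g\|_3. \tag{2.7}$$

The log-likelihood ratio of $\theta_0+h$ to $\theta_0$, and its quadratic approximation, are
$$\ell(h)=\langle W,h\rangle-\tfrac N2\|w_h\|_{\rm d}^2+\mathbb G_1(r_h)-\tfrac12\mathbb G_2(|w_h|^2),\qquad q(h)=\langle W,h\rangle-\tfrac N2\|\mathbb Ih\|_{\rm d}^2.$$
Let $\Pi_0$ be the prior law of $h=\theta-\theta_0$. The posterior law of $h$ is $\pi\propto e^\ell\Pi_0$. By Gaussian conjugacy, the probability measure $\bar\pi\propto e^q\Pi_0$ is
$$\bar\pi=\mathcal N(\bar h,\Sigma),\qquad\bar h=\Sigma W+b.$$

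**Lemma 2.4.** *Let $\mathcal A=\{h:\|h\|_{11}\le L,\ \|h\|_{-1}\le N^{-0.39}\}$, where $L$ is a sufficiently large constant. With overwhelming probability,*
$$\int_{\mathcal A^c}(1+\|h\|_{11})\,d(\pi+\bar\pi)\lesssim e^{-\rho^{-2}},\qquad\sup_{\mathcal A}\Big|\frac{d\pi}{d\bar\pi}-1\Big|\lesssim N^{-0.01}.$$

*Proof.* We work on the event (2.6).

*Step 1: the likelihood on a ball.* Let $\|h\|_{11}\le L$ and $\delta=\|h\|_{-1}$. Interpolation gives
$$\|h\|_0^2\lesssim\delta^{11/6},\qquad\|h\|_2\lesssim\delta^{3/4},\qquad\|h\|_3^2\lesssim\delta^{4/3}.$$
By (3.3), $\|w_h\|_{\rm d}\asymp\|\mathbb Ih\|_{\rm d}\asymp\delta$. Using (3.5), we obtain on $\mathcal A$
$$|\ell(h)-q(h)|\lesssim N^{0.51}\delta^{4/3}+N\delta^{17/6}\lesssim N^{-0.01}. \tag{2.8}$$
If instead $\delta>N^{-0.39}$, then
$$\max\{\ell(h),q(h)\}\le CN^{0.51}\delta^{3/4}-cN\delta^2\le-c'N^{0.22}. \tag{2.9}$$

*Step 2: the normalising constants.* Let $\mathcal A_0=\{\|h\|_{11}\le1,\ N\|h\|_{-1}^2\le\rho^{-2}\}$, a subset of $\mathcal A$. We claim that $\Pi(\mathcal A_0)\ge e^{-C\rho^{-2}}$.

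Put $n=\lceil\rho^{-2}/\log N\rceil$ and require the first $n$ standard normal coefficients of the prior to lie in $[-1/N,1/N]$. This has probability at least $e^{-C\rho^{-2}}$, and the first $n$ terms then have $H^{11}$-norm $O(1/N)$. The remaining part $h'$ of the series is independent of them and satisfies
$$E\|h'\|_{11}^2\lesssim\rho^2,\qquad NE\|h'\|_{-1}^2\lesssim N\rho^2n^{-\alpha}\le(\log N)^\alpha=o(\rho^{-2}).$$
Markov's inequality proves the claim.

By the Cameron–Martin theorem, $\log(d\Pi_0/d\Pi)$ is an odd function of $h$ minus $\rho^{-2}\|\theta_0\|_\alpha^2/2$. The term $\langle W,h\rangle$ is also odd, and both $\Pi$ and $\mathcal A_0$ are symmetric. Using $\cosh\ge1$, and then (2.8) with $L=1$, we get
$$\min\Big\{\int e^q\,d\Pi_0,\int e^\ell\,d\Pi_0\Big\}\ge e^{-C_1\rho^{-2}}, \tag{2.10}$$
where $C_1$ does not depend on $L$.

*Step 3: the tails.* Since $\rho^{-2}\le N^{1/13}$, (2.9) and (2.10) give the required bound on $\mathcal A^c\cap\{\|h\|_{11}\le L\}$. Since $E_{\theta_0}e^{\ell(h)}=1$, Fernique's theorem gives, for large $L$,
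$$E_{\theta_0}\int_{\|h\|_{11}>L}(1+\|h\|_{11})e^{\ell}\,d\Pi_0\le e^{-(C_1+2)\rho^{-2}}.$$
Markov's inequality and (2.10) now give the bound for $\pi$, outside an event of probability at most $e^{-\rho^{-2}}$. For $\bar\pi$ it follows from $\|\bar h\|_{11}\lesssim1$, from $\Sigma\le\rho^2A^{-\alpha}$, and from the theorems of Anderson and Fernique.

The first assertion and (2.8) show that the ratio of the two normalising constants is $1+O(N^{-0.01})$. This proves the second assertion. ∎

**Proposition 2.5.** *Let $\eta_N=N^{-0.01}\log N$. Then*
$$\mathscr W_1\big(\mu_N^{(1)},\mathrm{Law}(\dot X[G_1])\big)\lesssim\eta_N$$
*with overwhelming probability, and*
$$\mathscr W_2\big(\mu_N^{(2)},\mathrm{Law}(\dot X[G_2+\sqrt Nb])\big)\lesssim\eta_N.$$

*Proof.* Work first on the event where (2.6) and Lemma 2.4 hold. Put $\Phi(h)=\sqrt N\dot X[h-\bar h]$. Under $\bar\pi$ it has the law of $\dot X[G_1]$, whose expected norm is $O(\log N)$ by Proposition 2.2 and Lemma 4.2. Lemma 2.4 and (3.8) therefore give
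$$\Big|\int\varphi(\Phi)\,d(\pi-\bar\pi)\Big|\lesssim N^{-0.01}\log N+\sqrt Ne^{-\rho^{-2}}\lesssim\eta_N, \tag{2.11}$$
uniformly over $1$-Lipschitz $\varphi:\mathscr C\to\mathbb R$ with $\varphi(0)=0$. Taking $\varphi$ linear shows that $\tilde h=\tilde\theta_N-\theta_0$ satisfies $\|\Phi(\tilde h)\|_{\mathscr C}\lesssim\eta_N$.

On $\mathcal A$ we have $\|h\|_3^2\lesssim N^{-0.52}$. By Lemma 2.4 the same bound holds for $\tilde h$, and $\|\tilde h\|_{11}\lesssim1$. Hence (3.7) gives
$$\sqrt N\,\|X_{\tilde\theta_N}-X-\dot X[\bar h]\|_{\mathscr C}\lesssim\eta_N. \tag{2.12}$$
Using (3.7) on $\mathcal A$, and (3.6) and (3.8) on $\mathcal A^c$, we also find
$$\sqrt N\int\|X_{\theta_0+h}-X-\dot X[h]\|_{\mathscr C}\,d\pi\lesssim N^{-0.02}.$$
Together with (2.11) and (2.12), this proves the first claim.

We next show that (2.12) holds in $L^2(P_{\theta_0})$. Restricting the normalising integral to $\{\|\theta\|_2\le1\}$ shows that the posterior density with respect to $\Pi$ never exceeds $\exp(CN+\sum_i|Y_i|^2)$. Jensen's inequality, applied to $e^{\|\theta\|_1}$, then gives $\|\tilde\theta_N\|_1\lesssim N+\sum_i|Y_i|^2$. By (3.6), the left side of (2.12) has a polynomially bounded fourth moment. The exceptional event is thus negligible by the Cauchy–Schwarz inequality.

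It remains to replace $\sqrt N\Sigma W$ by $G_2$. Given the design, the former is centred Gaussian with covariance $\hat C=N^2\Sigma\hat{\mathcal I}\Sigma$, while the latter has covariance $C=N^2\Sigma\mathcal I\Sigma$. By (2.2),
$$\|NA^{3/2}\Sigma\|_{\rm HS}\lesssim\|A^2M^{1/2}\|_{\rm HS}\,\|M^{1/2}A^{1/2}\|\lesssim\Lambda^3.$$
Thus (2.7) yields $E\|\hat C-C\|_{\rm tr}\lesssim N^{-1/2}\Lambda^6\lesssim N^{-1/14}$. The inequality $\|\hat C^{1/2}-C^{1/2}\|_{\rm HS}^2\le\|\hat C-C\|_{\rm tr}$ of Powers and Størmer (1970) shows that the coupling $(\hat C^{1/2}\xi,C^{1/2}\xi)$, with $\xi$ independent of the design, has mean squared distance $O(N^{-1/14})$ in $H$. As $\dot X:H\to\mathscr C$ is bounded, the second claim follows. ∎

### 2.4. Proofs of Theorem 1.1 and Corollary 1.2

Theorem 1.1 follows from Propositions 2.2 and 2.5, the second part of Lemma 2.3, and the triangle inequality.

It therefore suffices to prove the corollary for $\mathbb X_N^{(p)}$. By dominated convergence,
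$$E\|(I-M^{p/2})\Gamma\|_{-\eta}^2=\sum_j\big(1-m(\lambda_j/\Lambda)^{p/2}\big)^2\lambda_j^{-1-\eta}\to0.$$
Multiplication by the smooth matrix $F(t,\cdot)$ is bounded on $H^{-\eta}(\Omega)^2$, uniformly in $t$, and (i) follows. Parts (ii) and (iii) follow from Lemma 4.2 with $\phi=m^p$, since $R\in\mathscr C$ and $\log\Lambda/\log N\to1/(s+2)$. ∎

### 2.5. Exact asymptotic minimax optimality

*Proof of Theorem 1.3. Upper bounds.* Propositions 2.2 and 2.5 and the first part of Lemma 2.3 give
$$\sup_{\theta_0\in\Theta}\mathscr W_2\big(\mu_N^{(2)},\mathrm{Law}(\kappa FM\Gamma)\big)\lesssim1.$$
By Lemma 4.2, uniformly in $\theta_0\in\Theta$,
$$E|\kappa F(t,x)M\Gamma(x)|^2\sim\frac{\kappa^2\log\Lambda}{8\pi}|F(t,x)|^2,\qquad E\|\kappa FM\Gamma\|_{\mathscr C}^2\sim\frac{\kappa^2(\log\Lambda)^2}{4\pi}\max_{\mathcal D}\|F\|_{\rm op}^2.$$
Substituting (1.5) shows that the normalised maximal risks of $X_{\tilde\theta_N}$ converge to the stated constants.

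*Lower bounds.* Let $(|v|_*,a_N)$ be either $(|v(t,x)|,\log N)$ or $(\|v\|_{\mathscr C},(\log N)^2)$. For $k>0$, consider the bounded loss
$$l(v)=\min\{k,\,N|v|_*^2/a_N\}.$$
Fix an interior point $\theta_0$ of $\Theta$ and $\epsilon,\gamma\in(0,1)$, and put $\Lambda'=\Lambda^\gamma$. Let $P$ project onto the eigenspaces with $\Lambda_0<\lambda_j\le\Lambda'$. By Lemma 2.1 we can choose the constant $\Lambda_0$ so that $\|PKP\|\le\epsilon$. We bound the maximal risk below by the Bayes risk for $\theta=\theta_0+h$, where
$$h=\nu\kappa(\epsilon N)^{-1/2}A^{1/2}P\xi.$$

The $j$th Littlewood–Paley block of $h$ vanishes unless $4^j\lesssim\Lambda'$. It is a Gaussian trigonometric polynomial of degree $O(2^j)$ with pointwise variance $O(2^{4j}/N)$, so its expected supremum is $O(4^j\sqrt{(j+1)/N})$. Hence
$$E\|h\|_{\mathcal C^s}\lesssim(\Lambda')^{(s+2)/2}\sqrt{\log N/N}\to0,\qquad E\|h\|_3^2\lesssim\Lambda^5/N\lesssim N^{-9/14}.$$
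With probability tending to one, therefore, $\theta_0+h\in\Theta$ and $\|h\|_3^2\le N^{-0.6}$.

For such $h$, compare (1.2) with the linear model
$$Y_i=u(z_i)+\mathbb Ih(z_i)+\varepsilon_i.$$
By (3.5), the Kullback–Leibler divergence between the two laws is $\frac N2\|r_h\|_{\rm d}^2\lesssim N^{-0.2}$. By (3.7), $X_{\theta_0+h}=X+\dot X[h]+O(N^{-0.6})$ in $\mathscr C$. Since $l$ is bounded, Pinsker's inequality shows that the normalised minimax risk is at least, up to $o(1)$, the Bayes risk for estimating $\dot X[h]$ under the loss $l$ in the linear model.

In that model the posterior of $h$ is Gaussian on the range of $P$, with precision
$$NP\hat{\mathcal I}P+\frac{\epsilon N}{2\nu T}A^{-1}.$$
On this range $\|h\|_3^2\le\Lambda^4\|h\|_{-1}^2$, and $N^{-0.49}\Lambda^4\to0$. By (2.1), (2.6) and (2.7), the precision is at most $(1+3\epsilon)N(2\nu T)^{-1}A^{-1}$ with probability tending to one. On that event, Anderson's inequality bounds the posterior risk of every estimator below by
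$$E\,l\Big(\frac{\dot X[\nu\kappa A^{1/2}P\xi]}{\sqrt{(1+3\epsilon)N}}\Big).$$
By Proposition 3.3 and Lemma 4.1,
$$\dot X[\nu\kappa A^{1/2}P\xi]=\kappa F\,1_{[0,1]}(A/\Lambda')\Gamma+O_P(1)\quad\text{in }\mathscr C.$$
Apply Lemma 4.2 with $\phi=1_{[0,1]}$ and let $N\to\infty$. Then let $k\to\infty$, $\epsilon\to0$ and $\gamma\to1$. This gives the two lower bounds with $F_{\theta_0}$ in place of the supremum over $\Theta$.

Finally, (3.5) and Grönwall's inequality show that $\theta\mapsto F_\theta$ is continuous from $\Theta$ into the continuous matrix fields on $\mathcal D$. The supremum over interior points is thus the supremum over $\Theta$. ∎

### 2.6. Proof of Theorem 1.4

*Part (i).* By Corollary 1.2(ii), the normalised posterior and sampling errors converge to the same nondegenerate Gaussian law on $\mathbb R^2$. Its norm has a continuous distribution function that is strictly increasing on $[0,\infty)$. The normalised posterior quantile therefore converges to the quantile of that norm, which proves the claim.

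*Part (ii).* We first show that $H_N(y)=\Pr(\|\mathbb X_N^{(1)}\|_{\mathscr C}\le y)$ is Lipschitz, uniformly in large $N$. Write
$$\mathbb X_N^{(1)}=\sum_j\xi_j\varphi_j,\qquad\varphi_j=F(\kappa M^{1/2}A^{-1/2}+S)e_j.$$
Suppose $\lambda_n<\lambda_{n+1}$ and $\lambda_n\le\Lambda$. For a unit vector $v$ and $z\in\mathcal D$, Lemma 4.2(i) gives
$$\Big(\sum_{j\le n}(v\cdot\varphi_j(z))^2\Big)^{1/2}\ge|F(z)^\top v|\,\Big[\frac\kappa2\Big(\sum_{j\le n}\lambda_j^{-1}\Big)^{1/2}-\|S\|_{H\to\mathscr C}\Big].$$
Fix $n$ so large that the right side is at least one for all $v$ and $z$.

Given $(\xi_j)_{j>n}$, the norm $\|\mathbb X_N^{(1)}\|_{\mathscr C}$ is a maximum of affine functions of $(\xi_1,\dots,\xi_n)$ whose gradients have length at least one. It is therefore convex, and almost everywhere one of its partial derivatives has modulus at least $n^{-1/2}$. For a convex function on a line, the set where its slope has modulus at least $n^{-1/2}$ and its value lies in $[y,y+\epsilon]$ has length at most $2\sqrt n\,\epsilon$. Summing over the coordinates gives $H_N(y+\epsilon)-H_N(y)\le2n^{3/2}\epsilon$.

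Let $y_N$ be the $(1-\beta-\epsilon)$-quantile of $H_N$. Theorem 1.1 and the Lipschitz bound imply that $\sqrt Nr_N\ge y_N$ with probability tending to one. By (2.3), the covariance of $G_2$ is dominated by that of $G_1$. Proposition 2.5, Lemma 2.3, Anderson's inequality and Proposition 2.2 now give
$$\begin{aligned}c_N&\ge\Pr(\|\dot X[G_2]\|_{\mathscr C}\le y_N-\epsilon)-o(1)\\&\ge\Pr(\|\dot X[G_1]\|_{\mathscr C}\le y_N-\epsilon)-o(1)\ge H_N(y_N-2\epsilon)-o(1).\end{aligned}$$
The last expression is at least $1-\beta-C\epsilon-o(1)$, and $\epsilon$ is arbitrary.

*Part (iii).* Let $S_th=(Sh)(t,\cdot)$, and define operators from $H$ to $L^2(\Omega)^2$ by
$$\mathcal T_p=F(t,\cdot)(\kappa M^{p/2}A^{-1/2}+S_t),\qquad\mathcal T=F(t,\cdot)(\kappa A^{-1/2}+S_t).$$
The operator $S_t$ is Hilbert–Schmidt, since $\sum_j|Se_j(z)|^2\le2\|S\|_{H\to\mathscr C}^2$ for all $z$. As $\sum_j\lambda_j^{-2}<\infty$, we have $\mathcal T_p\to\mathcal T$ in the Schatten class of order four. Hence $\mathcal T_p^*\mathcal T_p\to\mathcal T^*\mathcal T$ in Hilbert–Schmidt norm. It follows that, for both values of $p$,
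$$\|\mathcal T_p\xi\|_{L^2}^2-\|\mathcal T_p\|_{\rm HS}^2\to\chi=\sum_j\gamma_j(g_j^2-1)$$
in mean square. Here the $\gamma_j\ge0$ are the eigenvalues of $\mathcal T^*\mathcal T$, and the $g_j$ are the coordinates of $\xi$ in its eigenbasis.

Since $A^{-1/2}$ is not Hilbert–Schmidt, $\sum_j\gamma_j=\infty$. The partial sums of $\chi$ therefore have positive densities on half-lines that exhaust $\mathbb R$, while the independent remainders tend to zero in probability. So the distribution function $\Psi$ of $\chi$ is continuous and strictly increasing on $\mathbb R$.

We now compare the two centrings. In the notation of Lemma 4.2,
$$\begin{aligned}\|\mathcal T_1\|_{\rm HS}^2-\|\mathcal T_2\|_{\rm HS}^2={}&\kappa^2\big(V_m(\Lambda)-V_{m^2}(\Lambda)\big)\int_\Omega|F(t,y)|^2dy\\&+2\kappa\sum_j\frac{(m^{1/2}-m)(\lambda_j/\Lambda)}{\lambda_j^{1/2}}\big\langle F(t,\cdot)e_j,F(t,\cdot)S_te_j\big\rangle.\end{aligned}$$
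The difference of variances is a Riemann sum over $\mathbb Z^2$. Since $ym'(y)=-(\alpha+1)(m-m^2)(y)$,
$$V_m(\Lambda)-V_{m^2}(\Lambda)\to\frac1{8\pi}\int_0^\infty(m-m^2)(y)\frac{dy}y=\frac1{8\pi(\alpha+1)}.$$
In the sum over $j$, the fractions are bounded in $\ell^2$, because $(m^{1/2}-m)^2\le m-m^2$, and each of them tends to zero. The inner products form a fixed sequence in $\ell^2$. The sum thus vanishes in the limit, and
$$\|\mathcal T_1\|_{\rm HS}^2-\|\mathcal T_2\|_{\rm HS}^2\to\delta_*.$$

Since $\|\mathcal T_p\xi\|_{L^2}=O_P(\sqrt{\log N})$, the polynomially small errors in Theorem 1.1 change squared norms by $o_P(1)$. Consequently,
$$Nr_N^2-\|\mathcal T_1\|_{\rm HS}^2\to\Psi^{-1}(1-\beta)\ \text{ in probability},\qquad N|X_{\tilde\theta_N}-X|_*^2-\|\mathcal T_2\|_{\rm HS}^2\to\chi\ \text{ in law}.$$
Slutsky's lemma completes the proof. ∎

## 3. Theory for the Lagrangian flow

### 3.1. Linear parabolic estimates

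Put $T^*=\max(T,t_{\max})$. Time integrals and suprema without limits are over $[0,T^*]$. We use the following consequences of Propositions 3.4, 3.6, 4.1 and 4.2 of Konen and Nickl (2025).

**Proposition 3.1.** *(i) For every integer $a\ge1$, the map $\theta\mapsto u_\theta$ sends bounded subsets of $H^a$ to bounded subsets of $C([0,T^*],H^a)$. Also $\int\|u_\theta\|_2^2\,dt\lesssim1+\|\theta\|_1^2$ for all $\theta\in H^1$.*

*(ii) For integers $|a|\le4$,*
$$\|B[v,w]\|_{a-1}+\|B[w,v]\|_{a-1}\lesssim\|v\|_{11}\|w\|_a.$$
*Also $\|B[w,w]\|_2\lesssim\|w\|_3^2$.*

*(iii) Let $\theta,\theta'$ lie in a bounded subset of $H^{11}$, and let $|a|\le4$ be an integer. The solution of*
$$U'+\nu AU+B[u_\theta,U]+B[U,u_{\theta'}]=g,\qquad U(0)=h, \tag{3.1}$$
*satisfies*
$$\sup_t\|U\|_a^2+\int\|U\|_{a+1}^2\,dt\lesssim\|h\|_a^2+\int\|g\|_{a-1}^2\,dt. \tag{3.2}$$
*If $g=0$, then*
$$\|U\|_{\rm d}\asymp\|h\|_{-1}. \tag{3.3}$$

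Let $U=\mathbb Ih$. Restarting (3.2) at time $\tau<t$ gives $\|U(t)\|_{a+1}\lesssim\|U(\tau)\|_{a+1}$. Squaring and integrating over $\tau\in(0,t)$ gives $t\|U(t)\|_{a+1}^2\lesssim\|h\|_a^2$. By iteration and interpolation, for real $-4\le a\le a'\le4$,
$$\|\mathbb Ih(t)\|_{a'}\lesssim t^{-(a'-a)/2}\|h\|_a,\qquad0<t\le T^*. \tag{3.4}$$

Now let $h$ lie in a bounded subset of $H^{11}$. The difference $w_h$ solves an equation of the form (3.1) with $g=0$. The remainder $r_h$ solves (3.1) with $\theta=\theta'=\theta_0$, zero initial condition and $g=-B[w_h,w_h]$. Apply (3.2) with $a=3$ and read off the time derivatives from the equation. Apply it also with $a=0$, using Ladyzhenskaya's bound $\|B[w,w]\|_{-1}\lesssim\|w\|_0\|w\|_1$. This yields
$$\sup_t\|w_h\|_3+\|w_h\|_{\mathbb H}\lesssim\|h\|_3,\qquad\sup_t\|r_h\|_3+\|r_h\|_{\mathbb H}\lesssim\|h\|_3^2,\qquad\|r_h\|_{\rm d}\lesssim\|h\|_0^2. \tag{3.5}$$
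The first bound also holds for $\mathbb Ih$, for every $h\in H^3$.

### 3.2. Linearisation of the flow map

By Proposition 3.1(i), the maps $X(t,x)-x$, $F$ and $F^{-1}$ are bounded and Lipschitz on $[0,T^*]\times\Omega$, uniformly in $\theta_0$. For every $\theta\in H^3$ we also have
$$\sup_{t,x}|X_\theta(t,x)-x|\le\int\|u_\theta\|_\infty\,dt\lesssim1+\|\theta\|_1. \tag{3.6}$$

**Proposition 3.2.** *For $h$ in a bounded subset of $H^{11}$,*
$$\|X_{\theta_0+h}-X-\dot X[h]\|_{\mathscr C}\lesssim\|h\|_3^2. \tag{3.7}$$
*For every $h\in H$,*
$$\|\dot X[h]\|_{\mathscr C}\lesssim\|h\|_{-2}^{1/2}\|h\|_0^{1/2}\lesssim\|h\|_0. \tag{3.8}$$

*Proof.* The difference $d=X_{\theta_0+h}-X$ solves
$$\partial_td=u(t,X+d)-u(t,X)+w_h(t,X+d).$$
By (3.5) and Grönwall's inequality, $|d|\lesssim\|h\|_3$. Since $H^3\subset C^1$, Taylor expansion gives
$$\partial_td=\nabla u(t,X)d+\mathbb Ih(t,X)+O\big(|d|^2+\|\nabla w_h\|_\infty|d|+\|r_h\|_\infty\big).$$
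The error term is $O(\|h\|_3^2)$. Since $\partial_tF=\nabla u(t,X)F$, the function (1.6) solves the same equation without the error term. Grönwall's inequality now proves (3.7).

Agmon's inequality $\|v\|_\infty\lesssim\|v\|_{L^2}^{1/2}\|v\|_{H^2(\Omega)}^{1/2}$ and (3.4) give
$$\|\mathbb Ih(\tau)\|_\infty\lesssim\min\{\tau^{-1/2}\|h\|_0,\ \tau^{-3/2}\|h\|_{-2}\}.$$
As $\int_0^\infty\min(c_1\tau^{-1/2},c_2\tau^{-3/2})\,d\tau=4\sqrt{c_1c_2}$, this proves (3.8). ∎

### 3.3. The singular part of the linearisation

We evaluate the integral in (1.6) by means of a corrector that solves a Poisson equation. This device is familiar from averaging theory and from the Itô–Tanaka trick (Flandoli, Gubinelli and Priola, 2010).

**Proposition 3.3.** *For $h\in H$ and $(t,x)\in\mathcal D$,*
$$\dot X[h](t,x)=F(t,x)\big[(\nu A)^{-1}h(x)+\mathcal Rh(t,x)\big],$$
*where the linear operator $\mathcal R$ satisfies*
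$$\|\mathcal Rh\|_{C^{1/4}(\mathcal D)}\lesssim\|h\|_{-3/2},\qquad\|\mathcal Rh\|_{\mathscr C}\lesssim\|h\|_{-3}^{1/2}\|h\|_{-1}^{1/2}.$$

*Proof.* By density we may take $h$ smooth. Put $U=\mathbb Ih$ and $V=(\nu A)^{-1}U$, so that $\partial_tV=-U-(\nu A)^{-1}\mathcal BU$. Since $\partial_tF^{-1}=-F^{-1}\nabla u(t,X)$, the chain rule gives
$$\partial_t\big[F^{-1}V(t,X)\big]=F^{-1}(\mathcal E-U)(t,X),\qquad\mathcal E=(u\cdot\nabla)V-(V\cdot\nabla)u-(\nu A)^{-1}\mathcal BU.$$
Integrating in time proves the decomposition, with
$$\mathcal Rh(t,x)=-F(t,x)^{-1}V(t,X(t,x))+\int_0^tF(\tau,x)^{-1}\mathcal E(\tau,X(\tau,x))\,d\tau. \tag{3.9}$$
By (3.4), the first term in (3.9) has Lipschitz norm $O(\|h\|_{-3})$ on $\mathcal D$. It therefore satisfies both bounds.

For the second term, the product rule and Proposition 3.1(ii) give $\|\mathcal E\|_{H^{a+1}(\Omega)}\lesssim\|U\|_a$ for $a=\pm1$. By interpolation this holds for all $|a|\le1$. The embedding $H^{5/4}(\Omega)\subset C^{1/4}(\Omega)$ and (3.4) yield
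$$\|\mathcal E(\tau)\|_{C^{1/4}(\Omega)}\lesssim\|U(\tau)\|_{1/4}\lesssim\tau^{-7/8}\|h\|_{-3/2}.$$
The right side is integrable at zero and bounded for $\tau\ge t_{\min}$. The integral in (3.9) is thus $1/4$-Hölder in $x$ and Lipschitz in $t$ on $\mathcal D$, with norm $O(\|h\|_{-3/2})$.

Finally, by Agmon's inequality and (3.4),
$$\|\mathcal E(\tau)\|_\infty\lesssim\|U(\tau)\|_{-1}^{1/2}\|U(\tau)\|_1^{1/2}\lesssim\min\{\tau^{-1/2}\|h\|_{-1},\ \tau^{-3/2}\|h\|_{-3}\}.$$
Integrating as in Proposition 3.2 gives the second bound. ∎

## 4. Estimates for Gaussian fields

**Lemma 4.1.** *If $S':H\to C^{1/4}(\mathcal D)$ is bounded and linear, then $S'\xi=\sum_j\xi_jS'e_j$ is a Gaussian element of $\mathscr C$, and $E\|S'\xi\|_{\mathscr C}^2\lesssim\|S'\|^2$.*

*Proof.* Each component has variance at most $\|S'\|^2$. Its increment between $z$ and $z'$ has variance at most $\|S'\|^2|z-z'|^{1/2}$. Dudley's entropy bound and Gaussian concentration give the result. ∎

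The leading order of the maximum of the discrete planar free field was found by Bolthausen, Deuschel and Giacomin (2001). We use the following general result, which is Theorem 1.1 of Acosta (2014) in dimension two. Suppose that centred Gaussian fields $Y_\epsilon$ on $[0,1]^2$ satisfy
$$\big|\mathrm{Cov}(Y_\epsilon(x),Y_\epsilon(y))+\log\max(\epsilon,|x-y|)\big|\le C,$$
and that $E(Y_\epsilon(x)-Y_\epsilon(y))^2\le C|x-y|/\epsilon$ whenever $|x-y|\le\epsilon$. Then
$$\max Y_\epsilon-2\log(1/\epsilon)+\tfrac34\log\log(1/\epsilon)$$
has exponentially decaying tails, uniformly in small $\epsilon$.

**Lemma 4.2.** *Let $\phi$ be one of $m$, $m^2$, $1_{[0,1]}$, and put $\Gamma'=\phi(A/\Lambda')^{1/2}\Gamma$. As $\Lambda'\to\infty$, the following hold.*

*(i) For every $x$, $\Gamma'(x)\sim\mathcal N(0,V_\phi(\Lambda')I_2)$, where*
$$V_\phi(\Lambda')=\frac12\sum_j\frac{\phi(\lambda_j/\Lambda')}{\lambda_j}=\frac{\log\Lambda'}{8\pi}+O(1).$$

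*(ii) Uniformly over matrix fields $F$ with bounded Lipschitz norm on $\mathcal D$,*
$$\frac{\|F\Gamma'\|_{\mathscr C}}{\log\Lambda'}\to\frac1{\sqrt{4\pi}}\max_{\mathcal D}\|F\|_{\rm op}\quad\text{in mean square}.$$

*Proof.* For a unit vector $v$, the field $v\cdot\Gamma'$ is stationary with covariance
$$C_v(z)=\sum_{k\ne0}\phi\Big(\frac{4\pi^2|k|^2}{\Lambda'}\Big)\frac{(v\cdot k^\perp)^2}{4\pi^2|k|^4}e^{2\pi ik\cdot z},\qquad z\in[-\tfrac12,\tfrac12]^2.$$
Under the symmetry $k\mapsto k^\perp$, the ratio $(v\cdot k^\perp)^2/|k|^2$ averages to $1/2$. Hence $C_v(0)=V_\phi(\Lambda')$ for every $v$. Put $d=\max(|z|,(\Lambda')^{-1/2})$. We claim that
$$C_v(z)=\frac1{4\pi}\log\frac1d+O(1), \tag{4.1}$$
which in particular proves (i).

In the terms with $|k|\le1/d$, replace $\phi$ and the exponential by one. The error is $O(d\sum_{0<|k|\le1/d}|k|^{-1})=O(1)$. What remains is
$$\sum_{0<|k|\le1/d}\frac1{8\pi^2|k|^2}=\frac1{4\pi}\log\frac1d+O(1).$$
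If $d=(\Lambda')^{-1/2}$, the terms with $|k|>1/d$ sum to $O(1)$ by the decay of $\phi$. If $d=|z|$, we may assume $|z_1|\ge|z_2|$. For fixed $k_2$, the function
$$k_1\mapsto1_{\{|k|>1/d\}}(v\cdot k^\perp)^2|k|^{-4}$$
has a bounded number of monotone pieces and is $O((d^{-2}+k_2^2)^{-1})$. The factor $\phi$ is at most one and has total variation at most two in $k_1$. Summation by parts in $k_1$ bounds the contribution of these terms by a constant times $|z_1|^{-1}\sum_{k_2}(d^{-2}+k_2^2)^{-1}\lesssim1$. This proves (4.1).

We also have
$$E|\Gamma'(x)-\Gamma'(y)|^2\lesssim|x-y|^2\sum_j\phi(\lambda_j/\Lambda')\lesssim\Lambda'|x-y|^2.$$
After rescaling, Acosta's theorem therefore applies to $\sqrt{4\pi}\,v\cdot\Gamma'$ on any fixed square $\mathcal Q$ of side at most $1/2$, with $\epsilon\asymp(\Lambda')^{-1/2}$. It gives
$$\frac{\max_{\mathcal Q}v\cdot\Gamma'}{\log\Lambda'}\to\frac1{\sqrt{4\pi}}\quad\text{in mean square}. \tag{4.2}$$

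Fix a small $\delta>0$, a finite $\delta$-net of directions $v$, and a finite cover of $\Omega$ by squares of diameter at most $\delta$. Let $M_-$ and $M_+$ be the smallest and largest of the corresponding maxima $\max_{\mathcal Q}v\cdot\Gamma'$. Then $\|\Gamma'\|_\infty\le M_+/(1-\delta)$. With $\bar F=\max_{\mathcal D}\|F\|_{\rm op}$, we have
$$\bar FM_--C\delta\|\Gamma'\|_\infty\le\|F\Gamma'\|_{\mathscr C}\le\bar F\|\Gamma'\|_\infty.$$
For the left inequality, take a point $(t,x)$ at which $\bar F$ is attained, a square containing $x$, and a direction within $\delta$ of a leading right singular vector of $F(t,x)$. The constant $C$ depends only on the Lipschitz norm of $F$, and $M_\pm$ do not depend on $F$. Applying (4.2) and then letting $\delta\to0$ proves (ii). ∎
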